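# KL-UCB Is Irreducible: The Limits of Trading Complexity for Optimality in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotically optimal KL-UCB algorithm solves an optimization problem for every arm in every round. We ask whether any formula, built from any special functions, can replace it. For rewards with $m+1$ possible values and at least three arms, we show that the answer depends on the number of variables of those functions. No index composed of algebraic functions and tame (o-minimal) functions of at most $m$ variables is asymptotically optimal. Each formula size leaves a regret gap that no tuning of constants can close. One tame function of $m+1$ variables suffices. Hence no finite library of tame special functions gives optimal index policies for all bounded rewards. The proof shows that the KL-UCB index is an explicit example, in every dimension, for the analytic form of Hilbert's thirteenth problem. Finally, for Bernoulli rewards and the standard functions of one variable, we determine the complexity-optimality trade-off up to a polynomial. Regret within a factor $1+\epsilon$ of the lower bound requires $\Omega((\log\log(1/\epsilon))^{1/3})$ operations per index, and $O(\log\log(1/\epsilon))$ operations suffice.

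## 1 Introduction

**Table 1.** Complexity per arm per round of index policies.

| Rewards | Special functions allowed | Regret / lower bound | Complexity |
|---|---|---|---|
| $m+1$ values | tame, at most $m$ variables | $1+\epsilon$ | unbounded as $\epsilon\to0$ (Theorem 1) |
| $m+1$ values | tame, $m+1$ variables | $1$ | $O(1)$ (KL-UCB) |
| Bernoulli | Pfaffian, one variable | $1+\epsilon$ | $\Omega((\log\log\frac1\epsilon)^{1/3})$ (Theorem 3) |
| Bernoulli | $\exp$, $\log$ | $1+\epsilon$ | $O(\log\log\frac1\epsilon)$ (Theorem 4) |

In a stochastic bandit problem, a learner repeatedly pulls one of $K$ arms and collects a random reward. Lai and Robbins [1985] and Burnetas and Katehakis [1996] found the smallest possible coefficient of $\log T$ in the regret after $T$ rounds. Many widely used algorithms are index policies: they score each arm from its own data and the current time, and pull the arm with the highest score.

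Some indices, such as UCB1 [Auer et al., 2002], are short formulas but miss the lower bound. The indices of kl-UCB [Garivier and Cappé, 2011] and KL-UCB [Cappé et al., 2013] attain it, but they are defined by an equation that must be solved numerically. Liu et al. [2018] call this the complexity-optimality dilemma, and they trace to Cappé et al. the problem of finding an optimal UCB algorithm of low complexity. Their UCBoost method combines cheap indices. For Bernoulli rewards it comes within $\epsilon$ of the optimal divergence in $O(\log(1/\epsilon))$ operations.

This leaves open whether the dilemma is real. A better formula might be exactly optimal, especially if it may call special functions. For Poisson and exponential rewards, one call to the Lambert function computes the optimal index. One might also hope to build the optimal index for general rewards out of calls to a Bernoulli solver. We make the following contributions, summarized in Table 1.

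- We show that an optimal index for rewards with $m+1$ values needs a non-algebraic primitive of $m+1$ variables (Theorem 1). The index is not assumed to be a confidence bound, or to be monotone or continuous. As a consequence, no finite tame library works for all reward alphabets (Corollary 1).
- We show that the KL-UCB index is not a superposition of tame functions of fewer variables, nor a limit of such superpositions of bounded size over a fixed library (Theorem 2).
- For Bernoulli rewards, we show that the best regret gap with $k$ standard operations is $\exp(-\exp(k^{\Theta(1)}))$ (Theorems 3 and 4).

**Related Work.** Optimal algorithms outside the class of deterministic index policies include Thompson sampling for Bernoulli rewards, DMED and IMED [Honda and Takemura, 2010; 2015]. Baudry et al. [2023] accelerate algorithms of the latter type by updating divergence estimates online. Gore and Kalyanakrishnan [2026] prove an impossibility result for indices that cannot read the time and change only when their arm is pulled. Their restriction concerns information. Our indices have all the information that KL-UCB uses, and only their computation is restricted.

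Hilbert observed by counting coefficients that some analytic functions are not superpositions of analytic functions of fewer variables. Ostrowski [1920] gave an explicit example in two variables by showing that it satisfies no algebraic differential equation. That method does not apply to the KL-UCB index, which satisfies such equations. Differentially algebraic examples in two variables were constructed by Stepanova [2019]. We need a statement about a prescribed function, in every dimension, that also survives limits.

Yarotsky [2021] shows that a Pfaffian network of fixed size cannot approximate all continuous functions, using targets that oscillate. Boullé et al. [2020] and Tang and Townsend [2026] prove $\log\log(1/\epsilon)$ lower bounds for rational networks. Our target does not oscillate, and our gates may be transcendental.

Our proofs borrow Liouville's idea of varying the last transcendental quantity in a formula [Ritt, 1948], the residue arguments of Ax [1971] and Rosenlicht [1976], the treatment of limits by valuations [van den Dries and Lewenberg, 1995], and the bounds of Khovanskii [1991].

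## 2 Problem Formulation

Fix $K\ge3$ arms and reward values $0=\alpha_0<\dots<\alpha_m=1$. The Bernoulli case is $m=1$. We write a distribution as $p=(p_1,\dots,p_m)$, with $p_0=1-\sum_{i\ge1}p_i$. An instance gives each arm $a$ a distribution $p^a$ of full support, with mean $\mu_a$. Rewards are independent.

Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. After $t$ rounds, arm $a$ has been pulled $N_a(t)$ times and has empirical distribution $\hat p^a(t)$. The regret is $R(T)=\sum_a\Delta_a\mathbb E[N_a(T)]$. Put
$$d(p,\mu)=\inf\{\mathrm{KL}(p,q):\mathrm{mean}(q)>\mu\}.$$

**Definition 1** ($\epsilon$-optimal policy). A policy is $\epsilon$-optimal if, on every instance,
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le(1+\epsilon)\sum_{a:\Delta_a>0}\frac{\Delta_a}{d(p^a,\mu^*)}.$$

The case $\epsilon=0$ is asymptotic optimality.

**Definition 2** (Index policy). The policy with index $I$ pulls each arm once. In each later round $t$, it pulls an arm maximizing $I(\hat p^a(t-1),N_a(t-1),t)$. Ties are broken by a fixed order or uniformly at random.

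KL-UCB uses the following function of $m+1$ variables, with $\delta\approx(\log t)/N_a$:
$$u(p,\delta)=\max\{\mathrm{mean}(q):\mathrm{KL}(p,q)\le\delta\}.$$

## 3 Preliminaries

We first specify which special functions a formula may use.

**Definition 3** (Tame function). An o-minimal structure is a family of subsets of the spaces $\mathbb R^n$ with three properties:

1. It contains the semialgebraic sets.
2. It is closed under Boolean operations, products and projections.
3. Its subsets of $\mathbb R$ are finite unions of points and intervals.

We fix any such structure containing the graph of $\exp$. Its sets, and the functions whose graphs belong to it, are called *tame*.

The structure can be chosen to contain all analytic functions restricted to compact boxes, the Gamma function on $(0,\infty)$, and all Pfaffian functions as defined below [van den Dries and Speissegger, 2000; Speissegger, 1999]. Inverses of tame functions and values of tame optimization problems are tame. In particular, $u$ is tame. We use three standard facts [van den Dries, 1998]: $C^1$ cell decomposition, definable choice, and the existence of one-sided limits in $[-\infty,\infty]$.

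**Definition 4** (Program). A *library* is a finite set of tame functions, each extended by zero outside its domain. Its *arity* is the largest number of variables of a member that is not semialgebraic. A *program* is a finite tree. Each internal node applies $+,-,\times,\div$ or a library function to inputs, earlier values or real constants, or it branches on a sign. Each leaf returns a value. The *size* of the program is the depth of the tree.

Constants are arbitrary real numbers, and division by zero returns zero. Algebraic functions, such as roots of polynomials, do not count toward the arity. UCB1, UCB-V and both UCBoost algorithms are programs of arity one. For UCBoost($\epsilon$), the search over a finite grid unrolls into comparisons.

**Definition 5** (Pfaffian library). Analytic functions $c_1,\dots,c_r$ on a product of open intervals form a *Pfaffian chain* if every partial derivative of $c_j$ is a polynomial in the coordinates and $c_1,\dots,c_j$. A library is *Pfaffian* if each member is a function of one variable belonging to such a chain.

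Examples are $\exp$, $\log$, real powers, $\arctan$, $\mathrm{erf}$ and the Lambert function.

We also need the dual form of $d$ [Honda and Takemura, 2010]. For $p$ of full support and $\mathrm{mean}(p)<\mu<1$,
$$d(p,\mu)=\max_{0<\xi<1}\sum_{i=0}^mp_i\log\frac{1-\alpha_i\xi}{1-\mu\xi}.$$
The objective is strictly concave in $\xi/(1-\mu\xi)$, and its maximizer $\xi$ is analytic in $(p,\mu)$. The function $u(p,\cdot)$ is the inverse of $d(p,\cdot)$, so we may regard $\xi$ as a function of $x=(p,\delta)$. Define
$$\rho_i=1-\alpha_i\xi\ \ (i\ge1),\qquad \rho_0=p_0+\sum_{i\ge1}\frac{p_i}{\rho_i},\qquad\theta_i=\log\rho_i\ \ (i\ge0).$$
The first-order condition is $\rho_0=1/(1-\mu\xi)$. Together with the envelope theorem, it gives
$$\delta=\theta_0+\sum_{i\ge1}p_i\theta_i,\qquad \partial_{p_i}d=\theta_i,\qquad\partial_\mu d>0. \tag{1}$$

Cubes are closed and axis-parallel, and distances are in the maximum norm. Implied constants may depend on $K$, the reward values and the library.

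## 4 Irreducibility

We first show that every nearly optimal index reveals the function $\theta_m$. We then show that programs of small arity cannot produce it.

### 4.1 From Regret to Slopes

An optimal index need not be close to $u$, because increasing transformations leave the policy unchanged. We therefore study the slopes of its level sets. For an index $I$ and a real number $t>1$, set
$$f(p,\delta)=I\Big(p,\frac{\log t}{\delta},t\Big),\qquad F(p,\mu)=f(p,d(p,\mu)),$$
$$G(\mu,b)=I(q,\ t-1-v\log t,\ t).$$
Here $b=(q_1,\dots,q_{m-1},v)$, and $q_m$ is determined by $\mathrm{mean}(q)=\mu$. Thus $F$ is the score of a suboptimal arm. The function $G$ is the score of the best arm when the others have $v\log t$ pulls in total.

Call a cube of points $(p,\mu,b)$ *regular* if $F$ and $G$ are $C^1$ on it, and their partial derivatives and $F_{p_m}^2-\epsilon F_\mu^2$ each have constant sign. Zero counts as a sign.

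**Lemma 1.** There are a cube $B_0$ and a constant $C_0$, independent of $I$, such that the following hold for all small $\epsilon>0$.

(i) If $I$ is tame and $\epsilon$-optimal, then some $t>1$ has this property:

> $(*)$ For every $(p,\mu,b)\in B_0$, each of the inequalities $F(p',\mu')<G(\mu'',b')$ and $F(p',\mu')\ge G(\mu'',b')$ has a solution $(p',\mu',\mu'',b')$ within $C_0\epsilon$ of $(p,\mu,\mu,b)$.

(ii) Suppose $(*)$ holds and $B\subset B_0$ is a regular cube of side at least $8C_0\sqrt\epsilon$. Then at every point $(p,d(p,\mu))$ with $(p,\mu,b)\in B$,
$$f_\delta\ne0\qquad\text{and}\qquad|f_{p_m}/f_\delta+\theta_m|=O(\sqrt\epsilon).$$

Appendix A contains the proof.

### 4.2 The Arity of an Optimal Index

**Theorem 1.** Fix a library of arity at most $m$. For every $k$ there is $\epsilon_k>0$ such that no index computed by a program of size $k$ is $\epsilon_k$-optimal. In contrast, some library of arity $m+1$ gives an asymptotically optimal index of size $O(1)$.

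The second statement is the optimality of KL-UCB for finitely supported rewards [Cappé et al., 2013, Theorem 2], with $u$ placed in the library. The first statement has the following consequence.

**Corollary 1.** No finite tame library gives asymptotically optimal index policies for all finite reward alphabets, even if the program and its size may depend on the alphabet. An exact Bernoulli kl-UCB solver, together with any tame functions of two variables, already fails for three reward values.

The same proof gives a statement that does not mention bandits.

**Theorem 2.** Fix a library of arity at most $m$, a size $k$, and a nonempty open set of points $(p,\delta)$. On this set, the uniform distance from $u$ to the programs of size $k$ is positive. In particular, $u$ is nowhere locally a superposition of algebraic functions and analytic functions of at most $m$ variables.

Both theorems are proved in Appendix B. The idea is that a function of $m$ arguments is constant along some vector field in $\mathbb R^{m+1}$. After passing to a limit, it contributes only solutions of first-order linear equations along that field. The identity in (1) is too rigid to be solved by such functions.

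**Remark 1.** Tameness cannot be weakened to continuity. For $m=1$, the function $u$ extends continuously to $[0,1]\times[0,\infty]$. By Kolmogorov's theorem [1957], it is a superposition of addition and continuous functions of one variable.

**Remark 2.** The function $d$ has a program of arity one, because $\xi$ is algebraic in $(p,\mu)$. IMED is optimal and evaluates $d$ only at the best empirical mean. Thus sharing this one number among the arms lowers the required arity from $m+1$ to one. Our lower bounds concern Definition 2. They do not cover shared statistics, randomized indices, or solvers that keep a state between rounds.

### 4.3 The Size of the Gap

For standard libraries and Bernoulli rewards, we can bound $\epsilon_k$ explicitly.

**Theorem 3.** Let $m=1$ and fix a Pfaffian library. There is a constant $C$ such that every $\epsilon$-optimal index of size $k\ge1$ satisfies
$$\epsilon\ge\exp\big(-2^{Ck^3}\big).$$

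The proof, in Appendix C, removes the transcendental quantities of a program one at a time and tracks the loss of accuracy.

## 5 The Newton-UCB($\epsilon$) Algorithm

We now match Theorem 3 up to the exponent. Newton's method is a standard way to implement kl-UCB [Garivier and Cappé, 2011]. We supply a coordinate and a starting point for which a fixed number of steps gives a uniform *relative* error in the divergence. Here $d$ is the Bernoulli divergence and $\chi(t)=\log t+3\log\log t$.

**Algorithm 1** (Newton-UCB($\epsilon$) index)

*Input:* empirical mean $p$ and $\delta=\chi(t)/N$.

1. If $p=1$, return $1$.
2. Set $\beta=\delta/(1-p)$ and $v=\beta+\sqrt{\beta^2+2\beta p}$.
3. Repeat $\lceil\log_2(\log(4/\epsilon)/\log(4/3))\rceil$ times:
$$q\leftarrow1-(1-p)e^{-v},\qquad v\leftarrow v-\frac{d(p,q)-\delta}{1-p/q}.$$
4. Return $U=1-(1-p)e^{-v}$.

**Theorem 4.** Let $\epsilon\in(0,1)$. For all $p\in[0,1)$ and $\delta>0$, the output satisfies $U>p$ and $\delta\le d(p,U)\le(1+\epsilon)\delta$. The resulting policy is $\epsilon$-optimal for Bernoulli rewards, and its size is $O(\log\log(1/\epsilon))$ as $\epsilon\to0$.

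Appendix D contains the proof. Six iterations already guarantee $\epsilon<10^{-7}$ on every instance.

## 6 Conclusion

We showed that the complexity-optimality dilemma is real for index policies. An optimal index needs a primitive with as many variables as the KL-UCB index itself, so no fixed combination of simpler tame primitives is optimal. For Bernoulli rewards the dilemma is also mild, since the best gap is doubly exponentially small in a power of the program size. We leave open the case of two arms and the exact power, which lies between one and three.

## A Proof of Lemma 1

**The instances.** Fix full-support distributions $p^\circ,q^\circ$ with $\mathrm{mean}(p^\circ)<\mathrm{mean}(q^\circ)$. For $m=1$, take $p^\circ=1/4$ and $q^\circ=2/3$. Give arm 1 a distribution $q$ near $q^\circ$, with mean $\mu$. Give arm 2 a distribution $p$ near $p^\circ$, and all other arms a distribution $\tilde p$ near $p^\circ$. If ties follow a fixed order, name the arms so that arm 2 precedes arm 1. Put
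$$v=\frac1{d(p,\mu)}+\frac{K-2}{d(\tilde p,\mu)}.$$
Since $K\ge3$ and $\theta_m\neq0$, the map $(p,q,\tilde p)\mapsto(p,\mu,b)$ is a submersion. Hence a compact set of these instances covers a small cube $B_0$.

**Part (i).** Fix one such instance. For $a\ge2$, write $d_a=d(p^a,\mu)$ and $Y_a(T)=N_a(T)d_a/\log T-1$.

We recall the change of measure of Lai and Robbins. For small $\gamma>0$, replace $p^a$ by a full-support distribution with mean above $\mu$ and divergence from $p^a$ at most $(1+\gamma)d_a$. The event $\{Y_a(T)\le-3\gamma\}$ has probability $O(\log T/T)$ on the new instance. On the original instance, the strong law shows that the log-likelihood ratio on this event is at most $(1-\gamma)\log T$, except with probability $o(1)$. The event therefore has probability $o(1)$ on the original instance.

Since $Y_a\ge-1$, the expectation of its negative part tends to zero. Definition 1 then gives
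$$\limsup_T\sum_{a\ge2}\mathbb E|Y_a(T)|=O(\epsilon).$$
By Markov's inequality, there is a constant $C_1$ such that $\max_{a\ge2}|Y_a(T)|\le C_1\epsilon$ with probability at least $4/5$, for all large $T$.

Apply this at $T$ and at $T'=\lceil T^{1+4C_1\epsilon}\rceil$, and use the strong law for the empirical distributions. With probability at least $1/2$, the following all hold:

- $N_2(T')>N_2(T)$, because $(1-C_1\epsilon)(1+4C_1\epsilon)>1+C_1\epsilon$.
- For every $t\in(T,T']$ and $a\ge2$, we have $N_a(t-1)d_a/\log t=1+O(\epsilon)$.
- In those rounds, the empirical distributions of arms 1 and 2 are within $\epsilon$ of $q$ and $p$.

In one of these rounds arm 2 is pulled, so its index is at least that of arm 1. In all but $O(\log T)$ of them arm 1 is pulled. Under the fixed order, its index is then strictly larger than that of arm 2. Under random tie-breaking, the expected number of pulls of arm 1 while tied with arm 2 is at most $\mathbb E N_2(T')=O(\log T)$. So the strict inequality also occurs, except with probability $o(1)$.

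Consider the set of real $t$ for which a given inequality in $(*)$ has a solution within $O(\epsilon)$ of $(p,\mu,\mu,b)$. We have shown that this set is unbounded. It is tame, so it contains a half-line. Choosing one $t$ for both inequalities and all points of a finite $\epsilon$-net of $B_0$ proves $(*)$.

**Part (ii).** Let $B$ have side $\ell$ and center $(\bar p,\bar\mu,\bar b)$, and put $r=C_0\epsilon\le\ell/8$. Choose vectors $e,e'\in\{\pm1\}^{m+1}$ giving the coordinate directions in which $F$ and $G$ are nondecreasing. At points of $B$ at distance at least $r$ from its boundary, $(*)$ implies
$$F((p,\mu)-re)<G((\mu,b)+re'),\qquad F((p,\mu)+re)\ge G((\mu,b)-re').$$
Take $(\mu,b)=(\bar\mu,\bar b)-re'$ in the first inequality and $(\bar\mu,\bar b)+re'$ in the second. We obtain $\mu_-,\mu_+$ within $2r$ of $\bar\mu$ such that
$$F(p,\mu_-)<G(\bar\mu,\bar b)\le F(p',\mu_+) \tag{2}$$
for all $p,p'$ within $\ell/4$ of $\bar p$.

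Suppose $|F_{p_m}|\ge\sqrt\epsilon|F_\mu|$ on $B$. Let $p-p'$ have length $\ell/2$ and point in the nondecreasing direction of the last coordinate. Since $|F_{p_m}|\ell/2\ge4r|F_\mu|$, the function $F$ is nondecreasing along the segment from $(p',\mu_+)$ to $(p,\mu_-)$. This contradicts (2).

By regularity, $|F_{p_m}|<\sqrt\epsilon|F_\mu|$ throughout $B$. The claim follows from $F_{p_m}=f_{p_m}+\theta_mf_\delta$ and $F_\mu=f_\delta\,\partial_\mu d$. ∎

## B Proofs of Theorems 1 and 2

### B.1 Two Algebraic Lemmas

The first lemma is a variant of the results of Ax [1971] and Rosenlicht [1976]. We prove it because our field extensions may have new constants.

**Lemma 2.** Let $A\subset\Omega$ be algebraically closed fields of characteristic zero. Let $D$ be a derivation of $\Omega$ with $DA\subset A$, and let $\tau\in\Omega\setminus A$ satisfy $D\tau\in A+A\tau$. Suppose $\rho_0,\dots,\rho_m$ are nonzero and algebraic over $A(\tau)$, and $\theta_i\in\Omega$ satisfy $D\theta_i=D\rho_i/\rho_i$. If $\sum_i\pi_i\theta_i\in A$ for some $\mathbb Q$-linearly independent $\pi_i\in A$, then $D\rho_i/\rho_i\in A$ for every $i$.

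*Proof.* We first reduce to $D\tau=0$. Write $D\tau=a+b\tau$, and adjoin to $\Omega$ indeterminates $T_1,T_2$ with $DT_j=a+bT_j$. Then $D$ kills $(\tau-T_1)/(T_2-T_1)$. Replace $\tau$ by this element, and $A,\Omega$ by the algebraic closures of $A(T_1,T_2)$ and $\Omega(T_1,T_2)$. The new $A$ meets the old $\Omega$ in the old $A$, so it suffices to prove the conclusion for the new fields.

Let $A_0=\{a\in A:Da=0\}$, which is algebraically closed. Define
$$W=\Big\{c\in A^{m+1}:\sum_ic_i\theta_i\text{ is algebraic over }A(\tau)\Big\}.$$
This subspace contains $\pi$ and is stable under applying $D$ to the coordinates. If $c$ belongs to its reduced echelon basis, then $Dc\in W$ vanishes at every pivot. Hence $Dc=0$.

Write such a vector as $c=\sum_l\gamma_ln_l$, with $n_l\in\mathbb Z^{m+1}$ and with $\gamma_l\in A_0$ linearly independent over $\mathbb Q$. Put $R_l=\prod_i\rho_i^{n_{l,i}}$ and $v=\sum_ic_i\theta_i$. Then
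$$\sum_l\gamma_l\,DR_l/R_l=Dv. \tag{3}$$
We claim that $DR_l/R_l\in A$ for every $l$.

The derivation $'=d/d\tau$ on the algebraic closure of $A(\tau)$ commutes with $D$. By (3), $D$ kills
$$g=\sum_l\gamma_lR_l'/R_l-v'.$$
It therefore kills the coefficients of the monic minimal polynomial of $g$ over $A(\tau)$, so these lie in $A_0(\tau)$. Let $X$ be the smooth projective curve over $A_0$ with function field $A_0(\tau,g)$. Its function field over $A$ is $A(\tau,g)$.

Take an extension of $A(\tau,g)$, of finite degree $\nu$, containing $v$ and all $R_l$. Let $S_l$ be the norm of $R_l$. Taking traces gives
$$\nu g\,d\tau=\sum_l\gamma_l\,dS_l/S_l-d(\mathrm{Tr}\,v). \tag{4}$$
Thus $\sum_l\gamma_l\,d\log(R_l^\nu/S_l)$ is exact, and all its residues vanish. By the independence of the $\gamma_l$, each $R_l^\nu/S_l$ has no zero or pole. It therefore lies in $A$.

Independence also shows that (4) has a nonzero residue at every zero or pole of $S_l$. Such a point is a pole of $g\,d\tau$, so it is defined over $A_0$. A divisor over $A_0$ that is principal over $A$ is principal over $A_0$. Hence $S_l$ is an element of $A$ times an element of $A_0(\tau,g)$. Since $D$ kills the latter field, the claim follows.

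Finally, the $A$-span of all the vectors $n_l$, over all basis vectors $c$, contains $\pi$. As $\pi$ lies in no rational hyperplane, these vectors span $\mathbb Q^{m+1}$. The lemma follows from the claim. ∎

The second lemma describes what a constant of $D$ can contribute in a limit.

**Lemma 3.** Let $L$ be an algebraically closed field with valuation ring $\mathcal O$ and residue characteristic zero. Let $D$ be a derivation that preserves $\mathcal O$ and induces a derivation $\bar D$ on the residue field. Let $\mathbb F\subset L$ be algebraically closed and stable under $D$, with residue field $A$. Suppose $Dc=0$.

Then the algebraic closure of $\mathbb F(c)$ is stable under $D$. Its residue field either equals $A$, or is algebraic over $A(\tau)$ for some $\tau\notin A$ with $\bar D\tau\in A+A\tau$.

*Proof.* Stability is immediate. Taking an algebraic closure extends the residue field algebraically, so it suffices to consider $\mathbb F(c)$, with $c\notin\mathbb F$.

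Suppose that, for some $a,b\in\mathbb F$, the element $S=(c-a)/b$ lies in $\mathcal O$ and has residue $\tau\notin A$. Then $\tau$ is transcendental over $A$. The valuation of a polynomial in $S$ is therefore the least valuation of its coefficients, and $\mathbb F(c)$ has residue field $A(\tau)$. Since
$$DS=-Da/b-(Db/b)S$$
lies in $\mathcal O$, both coefficients lie in $\mathcal O$. Hence $\bar D\tau\in A+A\tau$.

Now suppose there is no such $S$. If some $c-a$ has valuation outside the divisible value group of $\mathbb F$, then every nonzero polynomial in $c-a$ has a unique term of least valuation. A quotient of valuation zero then has its residue in $A$. Otherwise, every $c-a$ is an element of $\mathbb F$ times a unit of residue one. By factoring polynomials, so is every nonzero element of $\mathbb F(c)$. In both cases the residue field is $A$. ∎

### B.2 The Field of Limits

Fix an open box $U$ of points $x=(p,\delta)$. A finite union of tame sets with empty interior has empty interior. So there is an ultrafilter $\mathcal U$ of tame subsets of $U$ whose members all have nonempty interior.

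Say that a tame property of $(x,\epsilon)$ holds *eventually* if the set of $x$ for which it holds for all small $\epsilon>0$ belongs to $\mathcal U$. By o-minimality, either the property or its negation holds eventually. By cell decomposition, a property that holds eventually also holds on some set $B\times(0,\epsilon_0)$, where $B$ is a cube.

Tame functions of $(x,\epsilon)$, modulo eventual equality, form a real closed field. Let $L$ be its extension by $\sqrt{-1}$. Tame functions are $C^1$ outside a set with empty interior, so the $m+1$ partial derivatives in $x$ are derivations of $L$.

Let $\mathcal O$ consist of the elements $g$ for which
$$\bar g(x)=\lim_{\epsilon\downarrow0}g(x,\epsilon)$$
is finite on a set in $\mathcal U$. This is a valuation ring with residue map $g\mapsto\bar g$. Each partial derivative $\partial$ satisfies
$$\partial\mathcal O\subset\mathcal O,\qquad\overline{\partial g}=\partial\bar g. \tag{5}$$

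To prove (5), we may assume that $g$ is real and $\bar g=0$. If $\partial g$ does not tend to zero, then eventually $|\partial g|>\eta(x)$ for some positive tame function $\eta$. Cell decomposition gives a set $B\times(0,\epsilon_0)$ on which $g$ is $C^1$, tends to zero pointwise, and has $|\partial g|$ bounded below by a positive constant. This contradicts the mean value theorem.

### B.3 The Tower of a Program

Consider a program over a library of arity at most $m$, with input $x$, whose constants are tame functions of $\epsilon$. It eventually follows one path. We construct algebraically closed fields $\mathbb F_0\subset\dots\subset\mathbb F_n\subset L$, each stable under the partial derivatives, that contain the values on this path.

Let $\mathbb F_0$ be the algebraic closure of the field generated by $x$ and the tame functions of $\epsilon$. Semialgebraic operations produce values algebraic over their arguments and $\mathbb R$, so they need no extension.

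Suppose the $j$th remaining call has arguments $h=(h_1,\dots,h_r)$ in $\mathbb F_{j-1}$, with $r\le m$. Let $\mathbb E_j$ be the field of all elements $g(h,\epsilon)$ with $g$ tame. Let $\mathbb F_j$ be the algebraic closure of $\mathbb F_{j-1}\mathbb E_j$.

To check stability, replace $h$ by a minimal sublist that gives the same $\mathbb E_j$. If $(\epsilon,h)$ eventually lay in a cell with empty interior, one $h_l$ would be a tame function of $\epsilon$ and the others. This would contradict minimality. So every tame $g$ is eventually $C^1$ at $(h,\epsilon)$, and
$$\partial\big(g(h,\epsilon)\big)=\sum_l(\partial_lg)(h,\epsilon)\,\partial h_l\in\mathbb F_j. \tag{6}$$

Let $A_j$ be the residue field of $\mathbb F_j$. It is algebraically closed, and it is stable under the partial derivatives by (5).

**Proposition 1.** Neither $\xi$ nor $\theta_m$ belongs to $A_n$.

*Proof.* For fixed $p$, the first identity in (1) has the form $\delta=\Psi(\xi)$. The derivative $\Psi'$ is rational in $(p,\xi)$. It vanishes at $\xi=0$ and has a simple pole at $\xi=1$ with residue $p_m-1\ne0$. Since $\theta_m=\log(1-\xi)$,
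$$(\xi-1)\Psi'(\xi)=1/\partial_\delta\theta_m.$$
The left side is a nonconstant rational function of $\xi$ over $\mathbb R(p)$. Hence
$$\theta_m\in A_j\quad\Longrightarrow\quad\xi\in A_j. \tag{7}$$
It remains to prove $\xi\notin A_j$ by induction.

The field $A_0$ is the algebraic closure of $\mathbb R(x)$. If it contained $\xi$, then $\Psi$ would be algebraic for a generic fixed $p$. This is impossible, because $\Psi'$ has a nonzero residue.

Suppose $\xi\in A_j\setminus A_{j-1}$. The $j$th call has at most $m$ arguments, and there are $m+1$ partial derivatives. So some nonzero combination $D$ of the partial derivatives, with coefficients in $\mathbb F_{j-1}$, kills all the arguments. By (6), it kills $\mathbb E_j$. Scale $D$ so that its coefficients lie in $\mathcal O$ and one of them equals $1$. By (5), it induces a derivation $\bar D$ for which
$$\bar Dp_1,\dots,\bar Dp_m,\bar D\delta\ \text{ lie in }A_{j-1}\text{ and are not all zero.} \tag{8}$$

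Finitely many elements of $\mathbb E_j$ suffice to produce the residue $\xi$. Adjoin them one at a time, taking algebraic closures, and let $A$ be the last residue field that does not contain $\xi$. By Lemma 3, $\xi$ is algebraic over $A(\tau)$ for some $\tau$ with $\bar D\tau\in A+A\tau$.

Apply Lemma 2 to the identity $\theta_0+\sum_{i\ge1}p_i\theta_i=\delta$. The functions $1,p_1,\dots,p_m$ are linearly independent over $\mathbb Q$, so
$$\kappa_i:=\bar D\rho_i/\rho_i\in A\qquad(0\le i\le m).$$
Since $\xi$ is transcendental over $A$, the elements $1,1/\rho_1,\dots,1/\rho_m$ are linearly independent over $A$. Comparing coefficients in $\bar D\rho_0=\kappa_0\rho_0$ gives
$$\bar Dp_0=\kappa_0p_0,\qquad\bar Dp_i=(\kappa_0+\kappa_i)p_i\quad(i\ge1). \tag{9}$$
Summing (9) yields $\kappa_0+\sum_{i\ge1}p_i\kappa_i=0$. Differentiating (1) now gives
$$\bar D\delta=\sum_{i\ge1}\theta_i\,\bar Dp_i.$$
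By (8), some $\bar Dp_i$ is nonzero.

If $m=1$, then $\theta_1=\bar D\delta/\bar Dp_1\in A_{j-1}$. By (7), $\xi\in A_{j-1}$, a contradiction.

If $m\ge2$, note that $\bar D\xi=\kappa_i(\xi-1/\alpha_i)$ for every $i\ge1$. The $\alpha_i$ are distinct and $\xi\notin A$, so all these $\kappa_i$ vanish. Then $\kappa_0=0$, and (9) makes every $\bar Dp_i$ zero, again a contradiction. ∎

### B.4 Completing the Proofs

*Proof of Theorem 1.* Suppose $\epsilon$-optimal programs of size $k$ exist for every $\epsilon>0$. There are finitely many trees of that size, apart from their constants. So one tree works for all small $\epsilon$.

Property $(*)$ is a tame condition on $\epsilon$, $t$ and the constants. By Lemma 1(i) and definable choice, it holds with $t$ and the constants chosen as tame functions of $\epsilon$. A $C^1$ cell decomposition of $B_0\times(0,\epsilon_0)$ gives one cube that is regular for all small $\epsilon$.

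By Lemma 1(ii), $-f_{p_m}/f_\delta\to\theta_m$ on an open box $U$. Build the tower of $f$ on $U$. The quotient belongs to $\mathbb F_n$, so $\theta_m\in A_n$. This contradicts Proposition 1. ∎

*Proof of Theorem 2.* If the distance were zero, definable choice would give one tree, with constants tame in $\epsilon$, converging to $u$ on an open box. Then $u\in A_n$. By (1), $\theta_m=-u_{p_m}/u_\delta\in A_n$, which contradicts Proposition 1.

For the last statement, restrict the functions in a local analytic superposition to small compact boxes. They then form a tame library of arity at most $m$. ∎

## C Proof of Theorem 3

### C.1 Two Quantitative Lemmas

We use Khovanskii's bound in the following form [Khovanskii, 1991; Gabrielov and Vorobjov, 2004]. Consider a subset of a product of open intervals, defined by a conjunction of polynomial equations and inequalities in the coordinates and a Pfaffian chain. Suppose that the numbers of variables, conditions and chain members are at most $r$, and all degrees are at most $2^r$. Then the set has at most $2^{O(r^2)}$ connected components.

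Call a set *controlled* if it is a coordinate projection of a union of such components, with $r=O(k)$.

**Lemma 4.** A controlled null subset of a cube of side $\ell$, in dimension at most three, misses a subcube of side $\ell\,2^{-O(k^2)}$.

*Proof.* Rescale to the unit cube, and thicken the set by $\sigma\le1/4$ in one coordinate direction at a time. All the resulting sets, and their sections by lines, are controlled. Each thickening therefore adds measure at most $\sigma2^{O(k^2)}$. For a suitable $\sigma=2^{-O(k^2)}$, the final set misses a point of the concentric cube of side $1/2$. Take a cube of side $\sigma$ around that point. ∎

An analytic function on a cube either vanishes identically or has a null zero set. If that zero set is controlled, Lemma 4 lets us *fix the sign* of the function by shrinking the cube.

The next lemma says that algebraic curves cannot follow the exponential curve closely. Sharper estimates of this kind are known [Coman and Poletsky, 2003].

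**Lemma 5.** Suppose a continuous real path $(a,r)$ lies on an algebraic curve of degree at most $\nu$, with $r>0$ and $|\log r-a|\le\eta\le1$. If $\omega$ is the length of the range of $a$, then
$$\min(1,\omega)\le2\eta^{1/(C\nu^8)}$$
for an absolute constant $C$.

*Proof.* Replace $\omega$ by $\min(1,\omega)$. Translate $a$ and rescale $r$ so that the range of $a$ contains $[0,\omega]$. Let $P$ define the curve, with largest coefficient of modulus one. Put $g(a)=P(a,e^a)$ and $N=(\nu+1)^2$.

For a sufficiently large $H=2^{O(N^3)}$, we have $|g|\le H\eta$ and $|g^{(N)}|\le H$ on $[0,\omega]$. The functions $a^ie^{ja}$, $0\le i,j\le\nu$, form a basis of solutions of a linear differential equation of order $N$ with constant coefficients. Their Wronskian matrix at zero is therefore invertible. Its entries are integers bounded by $N^N$, so Cramer's rule gives
$$\max_{i<N}|g^{(i)}(0)|\ge1/H.$$

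For $0<\beta\le\omega$, interpolate the Taylor polynomial of $g$ of degree $N-1$ at $N$ equally spaced points of $[0,\beta]$. This yields $\beta^{N-1}\le H^3(\eta+\beta^N)$. Taking $\beta=\omega/(2H^3)$ gives $\omega\le2^{C'N^3}\eta^{1/N}$. Since $\omega\le1$, the claim follows by taking the root of order $C'N^3$. ∎

### C.2 From a Policy to an Approximant

We may assume that $\epsilon$ is small and positive, and that the library contains $\exp$, $\log$ and both branches of $1/x$. Take $t$ from Lemma 1(i). Then $F$ and $G$ are programs of size $O(k)$.

Descend their trees, starting with the cube $B_0$. At every comparison, and at every test of whether a library argument lies in its domain, fix the relevant sign. This is possible because all earlier values are polynomials in a Pfaffian chain of length $O(k)$, with degrees $2^{O(k)}$. A few more sign fixings give a regular cube of side $2^{-O(k^3)}$. If this side is less than $8C_0\sqrt\epsilon$, the theorem holds. Otherwise Lemma 1(ii) applies.

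From now on we use the coordinates $x=(p,y)$, where
$$y=\delta-p\log p-(1-p)\log(1-p).$$
Put $z=u/(1-u)$ and $\theta=\log z=\log\frac p{1-p}-\theta_1$. Then $y=\log(1+z)-p\theta$, and differentiation gives
$$\theta_y=\frac1{u-p},\qquad\theta=\frac{z_p}{z_y},\qquad z=\frac{1+p\theta_y}{(1-p)\theta_y-1}. \tag{10}$$
We take $B_0$ small enough that these denominators stay away from zero and $(z-2)^2+(\theta-\log2)^2<1/4$. The graphs of $z$ and $\theta$ are controlled.

Let $g(p,y)=f(p,\delta)$. On a square of side $\ell_0=2^{-O(k^3)}$, the program for $g$ follows one path and
$$|g_p/g_y-\theta|=O(\sqrt\epsilon). \tag{11}$$

Set $c_1=p$ and $c_2=y$. For each library call on the path, append the members of its chain, composed with its argument. This gives $c_1,\dots,c_n$, with $n=O(k)$, such that $g$ is a polynomial in them and:

- **(a)** The partial derivatives of $c_j$ are polynomials in $c_1,\dots,c_j$.
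- **(b)** For $j\ge2$, $c_j$ is a function of one nonconstant analytic function $h_j$, whose partial derivatives are polynomials in $c_1,\dots,c_{j-1}$.

In (b), $h_j$ is the argument of the call. If $j=2$ or the argument is constant, take $h_j=y$. All degrees are $2^{O(k)}$.

An *approximant of level $j$ and error $\eta$* on a square consists of:

- a polynomial system $Q(c_1,\dots,c_j;w)=0$, with as many equations as unknowns $w$;
- a continuous solution $w(x)$ along which $J=\det\partial_wQ\ne0$;
- a coordinate of $w(x)$ that is uniformly within $\eta$ of $z$, or uniformly within $\eta$ of $\theta$.

By the implicit function theorem, $w$ is analytic and its graph is a connected component of the solution set over the square. We can therefore fix signs along it. By (11), the equation $g_yw=g_p$ gives an approximant of level $n$ and error $O(\sqrt\epsilon)$.

### C.3 Removing One Level

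Define the degree of a system as the sum of the degrees of its equations, plus the degree bound in (a) and (b). The construction below adds two unknowns and multiplies the degree by at most an absolute constant. Over $n$ steps, all systems thus have $O(k)$ unknowns and degree $2^{O(k)}$.

Consequently, one number $M_0=2^{O(k^2)}$ bounds every shrinking factor and every Bézout number below. Put $M=M_0^C$ for a sufficiently large constant $C$, and $\ell_*=\ell_0M^{-n}$.

**Lemma 6.** Suppose there is an approximant of level $j\ge2$ and error $0<\eta\le\ell_*^M$ on a square of side $\ell\ge M\ell_*$. Then there is one of level $j-1$ and error $\eta^{1/M}$ on a square of side at least $\ell/M$.

*Proof.* We shrink the square $B$ a bounded number of times, so its side stays at least $\ell/M\ge\ell_*$.

**Step 1: approximate both targets.** Suppose $|\phi|\le\eta_1$ on $B$ and $\eta_2\ell_*>2\eta_1$. After fixing the signs of $\phi_p^2-\eta_2^2$ and $\phi_y^2-\eta_2^2$, the mean value theorem forces $|\phi_p|,|\phi_y|<\eta_2$. We may therefore assume that the derivatives of the given approximation have error at most $\eta^{1/2}$.

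By (a) and implicit differentiation, these derivatives are polynomials in $(c_1,\dots,c_j,w)$ divided by $J$. Use (10) to add an unknown approximating the other target. The enlarged system is still nonsingular. It has coordinates $Z,\Theta$ within $O(\eta^{1/2})$ of $z,\theta$.

The functions
$$\psi_1=\log Z-\Theta,\qquad\psi_2=\log(1+Z)-p\Theta-y$$
are $O(\eta^{1/2})$. By the same argument, we may assume that their partial derivatives are at most $\eta^{1/3}$ in absolute value. Also fix the signs of the partial derivatives of $h=h_j$, so that $\nabla h\ne0$ on $B$.

**Step 2: construct candidates of level $j-1$.** Replace $c_j$ in $Q$ by a free variable $s$, and let
$$V=\{(x,s,w):x\in B,\ Q(c_1(x),\dots,c_{j-1}(x),s;w)=0,\ J\ne0,\ Z>0\}.$$
On $V$, the vector $w$ is locally an analytic function of $(x,s)$. Let $D=h_y\partial_p-h_p\partial_y$, acting at fixed $s$, and put
$$E=\frac{(D\psi_1)^2+(D\psi_2)^2}{h_p^2+h_y^2}.$$
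By (a) and (b), $E$ is rational in $(c_1,\dots,c_{j-1},s,w)$. Its denominator $(JZ(1+Z))^2(h_p^2+h_y^2)$ does not vanish on $V$. Since $Dc_j=0$, we have $E=O(\eta^{2/3})$ on the original solution $s=c_j(x)$.

For a sufficiently small constant $\sigma>0$, the function
$$\Lambda=\eta^{-1/2}E+(Z-2)^2+(\Theta-\log2)^2+\sigma\big(s^2+\|w\|_2^2+J^{-2}\big)$$
is less than $1/2$ on the original solution. For $\lambda\in(1/2,1)$, the subset $\{\Lambda\le\lambda\}$ of $V$ is compact. On it, $1<Z<3$, $|\Theta|<2$ and $E\le\eta^{1/2}$.

For each $x$, Sard's theorem shows that almost every $\lambda$ is a regular value of $\Lambda$ on the fiber of $V$ over $x$. By Fubini's theorem, some $\lambda\in(1/2,1)$ is regular for almost every $x$. The exceptional points form a controlled null set. Shrink $B$ to avoid them.

Let $\Sigma=\{\Lambda=\lambda\}\subset V$. After clearing the denominator, the equations $Q=0$ and $\Lambda=\lambda$ form a system of level $j-1$ in the unknowns $(s,w)$. This system is nonsingular on $\Sigma$. The map $\Sigma\to B$ is a proper local homeomorphism, so $\Sigma$ is a finite union of disjoint analytic graphs over $B$.

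Fix the signs of $(Z-z)^2-\eta^{2/M}$ and $(\Theta-\theta)^2-\eta^{2/M}$ on all these graphs. This takes one application of Lemma 4 per function: use the union of its zero sets on those graphs where it does not vanish identically. It now suffices to find **one point** of $\Sigma$ at which $Z$ or $\Theta$ has error less than $\eta^{1/M}$.

**Step 3: vary the last quantity.** Follow the level curve of $h$ from the center of $B$ to its boundary, and call this arc $\Gamma$. It is monotone in both coordinates. Its length is at most $1$, and its endpoints are at least $\ell_*/2$ apart. By (b), $c_j$ equals a constant $s_0$ on $\Gamma$.

Starting from the original solution over $\Gamma$, increase $s$ and continue $w$ by the implicit function theorem. Since $\{\Lambda\le\lambda\}$ is compact, there is a first value $s_1$ at which the continued solution meets $\Sigma$. Say that it does so over $x_1\in\Gamma$. Choose an endpoint $x_2$ of $\Gamma$ at distance at least $\ell_*/4$ from $x_1$.

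For $s\in[s_0,s_1]$, the bound $E\le\eta^{1/2}$ holds along all of $\Gamma$. Integrating along $\Gamma$ gives
$$|\psi_i(x_1,s)-\psi_i(x_2,s)|\le\eta^{1/4}. \tag{12}$$
Let the subscripts $1,2$ on $p,y,Z,\Theta$ denote values at $x_1,x_2$. Define the following functions of $s$:
$$r_1=\frac{Z_1}{Z_2},\qquad a_1=\Theta_1-\Theta_2,$$
$$r_2=\frac{1+Z_1}{1+Z_2},\qquad a_2=p_1\Theta_1-p_2\Theta_2+y_1-y_2.$$
Then (12) says that $|\log r_i-a_i|\le\eta^{1/4}$.

Once $x_1$ and $x_2$ are fixed, the two copies of $Q=0$ are polynomial equations in $(s,w(x_1,s),w(x_2,s))$. Add the equations defining $a_i$ and $r_i$. Along our path, the resulting system is nonsingular in all variables other than $s$. By Bézout's inequality and projection [Heintz, 1983], the path $(a_i,r_i)$ lies on a plane algebraic curve of degree at most $M_0$.

Lemma 5 now shows that each of $a_1,a_2,r_1,r_2$ varies by $O(\eta^{3/M})$ on $[s_0,s_1]$.

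**Step 4: one target is preserved.** We have the identities
$$(p_1-p_2)\Theta_1=a_2-p_2a_1-y_1+y_2,$$
$$(r_1-r_2)Z_1=r_1(r_2-1),\qquad r_1-r_2=\frac{Z_1-Z_2}{Z_2(1+Z_2)}.$$
Since $y$ is a Lipschitz function of $(p,z)$, either $|p_1-p_2|$ or $|z(x_1)-z(x_2)|$ is $\Omega(\ell_*)$.

In the first case, $\Theta_1$ varies by $O(\eta^{3/M}/\ell_*)$. In the second case, $|r_1-r_2|=\Omega(\ell_*)$ at $s_0$, so $Z_1$ varies by $O(\eta^{3/M}/\ell_*)$. At $s_1$, one of the two therefore has error
$$O(\eta^{1/2}+\eta^{3/M}/\ell_*)<\eta^{1/M},$$
where we used $\eta^{1/M}\le\ell_*$. This is the required point of $\Sigma$. ∎

### C.4 Completing the Proof

Suppose the error in (11) is at most $\ell_*^{M^n}$. Applying Lemma 6 a total of $n-1$ times gives an approximant of level one and error $\ell_*^M$, on a square of side at least $\ell_*$.

Its equations involve only $p$, so its nonsingular solution does not depend on $y$. However, both $z$ and $\theta$ vary by $\Omega(\ell_*)$ along a vertical side of the square. This is a contradiction.

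Hence $\sqrt\epsilon=\Omega(\ell_*^{M^n})$. Since $M^n=2^{O(k^3)}$ and $\ell_*=2^{-O(k^3)}$, the theorem follows. ∎

## D Proof of Theorem 4

**Accuracy.** Let $q=1-(1-p)e^{-v}$ and $g(v)=d(p,q)$. Then $g(0)=0$, and for $v>0$,
$$g'=1-p/q,\qquad g''=p(1-q)/q^2.$$
The function $g''$ is nonnegative and nonincreasing. Consequently,
$$vg'(v)/2\le g(v)\le vg'(v),\qquad g'(v)^2\ge2\int_0^vg'g''\ge2g(v)g''(v). \tag{13}$$

The inequalities $1/v+1/2\le1/(1-e^{-v})\le1/v+1$ show that $g'(v)$ lies between $(1-p)v/(p+v)$ and twice that value. The starting point $v_0$ solves $(1-p)v^2/(p+v)=2\delta$. By (13), $\delta\le g(v_0)\le4\delta$.

Let $v_n$ be the $n$th iterate and $e_n=g(v_n)/\delta-1$. By convexity, the iterates decrease and stay at or above the root of $g=\delta$. Taylor's theorem and (13) give, for some $\zeta\in[v_{n+1},v_n]$,
$$0\le e_{n+1}=\frac{\delta\,g''(\zeta)}{2g'(v_n)^2}\,e_n^2\le\frac{e_n^2}4.$$
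Since $e_0\le3$, we obtain $e_n\le4(3/4)^{2^n}$. This is at most $\epsilon$ after the stated number of steps.

**Regret.** The index is at least the kl-UCB index. By Theorem 10 of Garivier and Cappé [2011], the index of a fixed optimal arm is below $\mu^*$ in round $t$ with probability at most $e\lceil\chi(t)\log t\rceil e^{-\chi(t)}$. These probabilities sum to $O(\log\log T)$.

Fix a suboptimal arm $a$ and $r\in(\mu_a,\mu^*)$. Suppose $a$ is pulled in a round $t\le T$ in which the optimal arm's index is at least $\mu^*$. Then either the empirical mean of $a$ exceeds $r$, or
$$N_a(t-1)\,d(r,\mu^*)\le(1+\epsilon)\chi(T).$$
By Hoeffding's inequality, the expected number of pulls of the first kind is bounded independently of $T$. Therefore
$$\mathbb E[N_a(T)]\le\frac{(1+\epsilon)\chi(T)}{d(r,\mu^*)}+O(\log\log T).$$
Divide by $\log T$, let $T\to\infty$, and then let $r\downarrow\mu_a$. ∎
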